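# Sharp Limits of Few-Parameter Allocation Rules for Top-k Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study allocation rules for top-$k$ arm identification that compute the sampling weight of each arm from its own mean and $m$ shared tuning parameters. The formula is arbitrary, and the parameters may be any continuous function of the instance. We ask what fraction of the optimal rate such rules can guarantee, in the worst case over the means, $k$, and the number of arms $K$.

For Gaussian rewards with a common variance, the answer is $1-(1+o(1))\pi^2/(16m^2)$, and an explicit rule with $m$ thresholds guarantees $\cos^2(\pi/4m)$. The infimum over all one-parameter exponential families is exactly $m/(m+1)$. In the Gaussian case with $K\ge 5k+1$, reproducing the optimal allocation takes exactly $2k$ parameters. If the parameters are replaced by the two boundary means and $b$ arbitrary bits, the Gaussian loss is $\Theta(b^{-2})$.

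## 1 Introduction

In top-$k$ arm identification, a player samples $K$ noisy alternatives to find the $k$ with the largest means. The asymptotic performance of an algorithm depends on how it divides its samples. For $k=1$, the best division was characterized by Glynn and Juneja [8], Garivier and Kaufmann [7] and Russo [12]. It has a short description: once the mean and weight of the best arm are known, each other weight follows from that arm's own mean.

Wang, Yang and You [13] analyzed the allocation problem for general $k$. They showed that the binding comparisons form a bipartite graph that changes with the instance. They doubted that the many possible graphs admit a simple description (their Appendix A.3), and remarked that $k>1$ calls for more tuning parameters (their Appendix C.3.3). You et al. [14] later showed that the single parameter of top-two algorithms does not suffice.

Short descriptions are nevertheless widely used. OCBA-m [4] weights each arm by its distance from one threshold. The gap complexity $\sum_a\Delta_a^{-2}$ of [3, 6] uses distances from the two boundary means. The closest result to ours is due to Goldberger and Rudi [9], who prove for a broad class of distributions that a one-threshold allocation attains half of the optimal rate. These works concern particular formulas. We know of no earlier bound on what an arbitrary formula with $m$ parameters can achieve.

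Our lower bounds turn the variety of bipartite graphs into an obstruction. We arrange instances on a sphere so that antipodal instances need incompatible weights, and apply the Borsuk–Ulam theorem. This use of continuous parameters and antipodal points comes from the theory of nonlinear widths [5]. Counting the dimension of shared messages goes back to economics [11]. We also use the classical Monge property of transportation problems [10] and the idea behind the topological Radon theorem [1].

**Main contributions.** Parameters depend continuously on the instance, and Gaussian arms have a common variance. Items 1, 2 and 4 concern the worst case over $k$, $K$ and the means.

1. We give an $m$-threshold rule that attains a fraction $m/(m+1)$ of the optimal rate in every one-parameter exponential family, and $\cos^2(\pi/4m)$ for Gaussian rewards. The case $m=1$ is the guarantee of [9].
2. We prove matching lower bounds for all $m$-parameter rules. The Gaussian loss $\pi^2/(16m^2)$ is asymptotically sharp, including the constant. For each $m$, the value $m/(m+1)$ cannot be improved uniformly over families.
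3. We show that exact Gaussian optimality needs exactly $2k$ parameters when $K\ge5k+1$.
4. Without any continuity assumption, we show that the best Gaussian menu of $2^b$ gap-based formulas loses $\Theta(b^{-2})$.

## 2 Allocation Rules and Their Efficiency

Rewards come from a regular one-parameter natural exponential family. Its means range over an open interval $\Theta$, and $d(\cdot,\cdot)$ is the Kullback–Leibler divergence. An instance is a vector $\theta\in\Theta^K$ whose ordered means satisfy $\theta_{(k)}>\theta_{(k+1)}$. Write $\mathcal I$ for the top arms and $\mathcal J$ for the bottom arms. We call $(\theta_{(k+1)},\theta_{(k)})$ the *gap*.

**The optimal allocation.** For positive weights $n=(n_1,\dots,n_K)$, let

$$C_{i,j}(n)=\min_x\{n_i d(\theta_i,x)+n_j d(\theta_j,x)\},\qquad \Gamma(n)=\min_{i\in\mathcal I,\,j\in\mathcal J}C_{i,j}(n).$$

Problem (5) of [13] maximizes $\Gamma$ over the simplex, with optimal value $\Gamma^*$. Call $n$ *feasible* if $\Gamma(n)\ge1$. By homogeneity,

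$$T^*(\theta):=1/\Gamma^*=\min\Big\{\sum_a n_a: n\text{ is feasible}\Big\}.\tag{1}$$

We write $n^*$ for the minimizer. The *efficiency* of $n$ is $\Gamma(\psi)/\Gamma^*$, where $\psi=n/\sum_a n_a$.

For Gaussian rewards, efficiency does not depend on the common variance. We take the variance to be $1/2$, so that $d(\theta,x)=(\theta-x)^2$ and

$$C_{i,j}(n)=\frac{(\theta_i-\theta_j)^2}{1/n_i+1/n_j}.\tag{2}$$

**The three settings.** Section 2 of [13] gives efficiency its statistical meaning. Under limiting proportions $\psi$, a $\delta$-correct algorithm needs at least $(1-o(1))\log(1/\delta)/\Gamma(\psi)$ samples in expectation, and the posterior error decays at rate $\Gamma(\psi)$. For Gaussian rewards, $\Gamma(\psi)$ is also the fixed-budget error exponent of the static allocation $\psi$.

**Rules with $m$ parameters.** An *$m$-parameter rule* consists of a continuous map $\beta$ from instances to $\mathbb R^m$ and an arbitrary function $f:\Theta\times\mathbb R^m\to(0,\infty)$. It allocates

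$$\psi_a\ \propto\ f(\theta_a,\beta(\theta)).$$

Both maps may depend on $k$, $K$ and the family, and neither is computationally restricted. Continuity ensures that consistent estimates of $\theta$ give consistent estimates of $\beta$. Some restriction is necessary, since a discontinuous real parameter can encode the entire instance.

The best guaranteed efficiency in a given family is

$$e_m=\inf_{1\le k<K}\ \sup_{(\beta,f)}\ \inf_\theta\ \frac{\Gamma(\psi)}{\Gamma^*}.$$

## 3 The m-Threshold Allocation

Fix shares $\alpha_1,\dots,\alpha_m\in(0,1)$. For thresholds $x=(x_1,\dots,x_m)$ in the gap, define

$$f(\theta_a,x)=\begin{cases}\displaystyle\max_s\frac{\alpha_s}{d(\theta_a,x_s)},&\theta_a>\max_s x_s,\\[2ex]\displaystyle\max_s\frac{1-\alpha_s}{d(\theta_a,x_s)},&\theta_a<\min_s x_s,\end{cases}\qquad H(x)=\sum_a f(\theta_a,x).\tag{3}$$

Other values of $f$ are never used.

**Theorem 3.1.** *Choose the shares and a constant $\gamma_m$ in either of the following ways.*

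*(a) For any family, $\alpha_s=1-\frac{s}{m+1}$ and $\gamma_m=\frac m{m+1}$.*

*(b) For Gaussian rewards, $\alpha_s=\cos^2\frac{(2s-1)\pi}{4m}$ and $\gamma_m=\cos^2\frac{\pi}{4m}$.*

*Then, for all $k$, $K$ and $\theta$,*

$$\gamma_mT^*(\theta)\le\min_xH(x)\le T^*(\theta).$$

*Every $x$ with $H(x)\le T^*(\theta)$ yields efficiency at least $\gamma_m$. Such an $x$ can be chosen continuously in $\theta$, so $e_m\ge\gamma_m$.*

**Remark 1.** For Gaussian rewards, two, three and eight thresholds guarantee $0.853$, $0.933$ and $0.990$, respectively. In this case $H$ is convex and takes $O(Km)$ operations to evaluate. Good thresholds can therefore be found by an $m$-dimensional convex minimization, without solving (1).

## 4 Limits of Allocation Rules

### 4.1 Two instances sharing one formula

The following example shows the basic conflict.

**Example 1.** Consider two large Gaussian instances, each with top means $4,5$ and bottom means $0,1$. In the first, almost all arms are divided equally between $5$ and $0$. In the second, they are divided equally between $4$ and $1$.

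Suppose both instances give weight $n_z$ to an arm with mean $z$, scaled so that $\Gamma(n)=1$. As the instances grow, their efficiencies are asymptotically at most $(1/n_5+1/n_0)/25$ and $(1/n_4+1/n_1)/9$. The comparisons $(4,0)$ and $(5,1)$ force the four reciprocals to sum to at most $32$. One of the two efficiencies is therefore asymptotically at most $16/17$.

To generalize this, take sets $\mathcal X,\mathcal Y\subset\Theta$ of $N$ *levels* each, with $\min\mathcal X>\max\mathcal Y$. Let $\mathcal F$ be the set of feasible weights for the instance with top means $\mathcal X$ and bottom means $\mathcal Y$. For a fixed $W>0$, a *population* is a vector $w\ge0$ on the levels with total mass $W$ on each of $\mathcal X$ and $\mathcal Y$. For nonzero vectors $w,w'\ge0$, put

$$T(w)=\inf_{n\in\mathcal F}\langle w,n\rangle,\qquad \rho(w,w')=\frac{T(w)+T(w')}{T(w+w')}.$$

The ratio $\rho$ compares serving two populations separately with serving them by the same weights.

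**Proposition 4.1.** *Let $S$ be the unit sphere of an $(m+1)$-dimensional normed space, and let $p\mapsto w(p)$ be a continuous map from $S$ to populations. Then*

$$e_m\le\sup_{p\in S}\rho(w(p),w(-p)).$$

### 4.2 Sharp bounds on efficiency

For an integer $M\ge1$, set

$$g=\lceil\sqrt{M+1}\,\rceil,\qquad h=\frac{\pi}{2M+4g},\qquad \kappa(M)=\frac{\sin^2h}{4}\Big(1-\frac1{(2g+1)^2}\Big).\tag{4}$$

**Theorem 4.2.** *In every family, $e_m\le1/(1+\kappa(m+1))$. For Gaussian rewards,*

$$e_m=1-\frac{\pi^2}{16m^2}+O(m^{-5/2}).$$

The proof chains $m+1$ conflicts of the kind in Example 1. In the matrix of comparisons, the binding pairs follow the diagonal and may pass each diagonal step on either side. This gives $2^{m+1}$ bipartite graphs on the same levels.

By Theorem 4.2, no family has an asymptotically smaller loss than the Gaussian. The next theorem identifies the other extreme.

**Theorem 4.3.** *For every $m\ge1$ and $\epsilon>0$, some finitely supported natural exponential family has $e_m\le\frac m{m+1}+\epsilon$. Hence the infimum of $e_m$ over all families equals $\frac m{m+1}$.*

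**Remark 2.** Taking $m=1$ shows that no one-parameter rule improves the factor $1/2$ of [9] uniformly over families, even when its formula is tailored to the family.

### 4.3 Exact optimality

For a fixed problem size, finitely many parameters recover the optimum.

**Theorem 4.4.** *Consider Gaussian rewards. Let $\ell=\min(k,K-k)$ and assume $K\ge5\ell+1$. An $m$-parameter rule that is optimal on every instance exists if and only if $m\ge2\ell$.*

### 4.4 Tuning without continuity

A *$b$-bit menu* is a list of $2^b$ positive functions $f_l(\theta_a,\theta_{(k)},\theta_{(k+1)})$. On each instance, an oracle selects the most efficient entry. Define $\bar e_b$ in the same way as $e_m$, with menus in place of rules.

**Theorem 4.5.** *There are universal constants $c,C>0$ such that, for Gaussian rewards and all integers $b\ge1$,*

$$c/b^2\le1-\bar e_b\le C/b^2.$$

## 5 Conclusion

The optimal Gaussian top-$k$ allocation has no exact description with a bounded number of continuous shared parameters. It has short approximate descriptions, and for them the threshold formula (3) is asymptotically best possible.

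Our bounds do not restrict algorithms that work with the whole allocation vector, such as those of [13, 14]. The model also excludes formulas that use an arm's rank or label. The instances behind Theorems 4.2, 4.3 and 4.5 have many arms. The exact Gaussian value of $e_m$ for fixed $m$, and the order of $1-e_m$ for Bernoulli rewards, remain open.

## Appendix A Proofs

### A.1 Basic facts

Let $V$ be the variance function, which is positive and continuous. Then

$$d(\theta,x)=\int_x^\theta\frac{\theta-y}{V(y)}\,dy.\tag{5}$$

Thus $d$ strictly increases when either argument moves away from the other.

The minimum defining $C_{i,j}$ is attained at the weighted mean of $\theta_i$ and $\theta_j$, and $C_{i,j}$ does not decrease when the two means move apart [13, Appendices E.2 and E.5]. The minimizer $n^*$ is unique [14, Lemma 2]. Berge's maximum theorem, applied on the simplex, then shows that $n^*$ is continuous in $\theta$.

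We use the Borsuk–Ulam theorem in the following form. A continuous map from the unit sphere of an $(m+1)$-dimensional normed space to $\mathbb R^m$ takes the same value at some pair of antipodal points.

The next lemma is the Monge property [10] for quadratic costs.

**Lemma A.1.** *Let $X_0\le\dots\le X_P$ and $Y_0\le\dots\le Y_Q$, and put $c_{r,s}=(X_r-Y_s)^2$. Suppose $u_r+v_s=c_{r,s}$ along a lattice path from $(0,0)$ to $(P,Q)$ whose steps each increase one coordinate by one. Then $u_r+v_s\le c_{r,s}$ for all $r,s$.*

*Proof.* The difference $c_{r,l}-c_{r,l-1}$ is nonincreasing in $r$. Fix $(r,s)$, and choose $(r,s')$ on the path.

If $s>s'$, the path enters each column $l\in(s',s]$ in a row at least $r$. Hence $v_l-v_{l-1}\le c_{r,l}-c_{r,l-1}$. If $s<s'$, the reverse inequality holds for each $l\in(s,s']$. In both cases, summing gives $v_s-v_{s'}\le c_{r,s}-c_{r,s'}$. Add $u_r+v_{s'}=c_{r,s'}$. □

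### A.2 Proof of Theorem 3.1

*Choice of thresholds.* On the closed gap, define

$$F(y)=\min_{i\in\mathcal I}n_i^*d(\theta_i,y),\qquad G(y)=\min_{j\in\mathcal J}n_j^*d(\theta_j,y).$$

The function $F$ strictly decreases to zero, and $G$ strictly increases from zero. Feasibility gives $F+G\ge1$.

Let $x_s$ be the unique root of $(1-\alpha_s)F-\alpha_sG$. This function is strictly monotone in $y$ and jointly continuous in $(y,\theta)$, so $x_s$ is continuous in $\theta$. At the root, $F\ge\alpha_s$ and $G\ge1-\alpha_s$. Therefore $f(\theta_a,x)\le n_a^*$ for every arm, and $H(x)\le T^*$.

*The guaranteed rate.* Now let $x$ be any vector of thresholds in the gap, and put $n_a=f(\theta_a,x)$. We show that $C_{i,j}(n)\ge\gamma_m$ for every pair.

For (a), fix $y\in[\theta_j,\theta_i]$, and write $A=n_id(\theta_i,y)$ and $B=n_jd(\theta_j,y)$. For each $s$, either $y\le x_s$ and $A\ge\alpha_s$, or $y>x_s$ and $B\ge s/(m+1)$. Take the largest $s\in\{0,\dots,m\}$ with $B\ge s/(m+1)$. If $s<m$, then $A\ge\alpha_{s+1}=(m-s)/(m+1)$. In all cases, $A+B\ge m/(m+1)$.

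For (b), let $\phi_s=(2s-1)\pi/(4m)$ and write $(n_i^{-1/2},n_j^{-1/2})=r(\cos\phi,\sin\phi)$ with $0<\phi<\pi/2$. By (3),

$$\theta_i-x_s\ge r\cos\phi\cos\phi_s,\qquad x_s-\theta_j\ge r\sin\phi\sin\phi_s.$$

Adding gives $\theta_i-\theta_j\ge r\cos(\phi-\phi_s)$. Some $\phi_s$ lies within $\pi/(4m)$ of $\phi$, so (2) gives $C_{i,j}(n)\ge\cos^2(\pi/4m)$.

Thus $n/\gamma_m$ is feasible, which implies $H(x)\ge\gamma_mT^*$. The efficiency of $n$ is at least $\gamma_mT^*/H(x)$. Finally, $H$ attains its minimum because it diverges when a threshold approaches either end of the gap. □

### A.3 Proof of Proposition 4.1

The ratio $\rho$ is invariant under common scaling, so take $W=1$.

For a population $w$ and an integer $L$, define an instance $\theta^L(w)$ with $k=K-k=L+2N$. On each side, place two arms at every level. Add $L$ arms with means

$$L\int_{(l-1)/L}^{l/L}Q(y)\,dy,\qquad l=1,\dots,L,$$

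where $Q$ is the quantile function of $w$ on that side. This instance is continuous in $w$. Its boundary means are $\min\mathcal X$ and $\max\mathcal Y$.

**Lemma A.2.** *Suppose $w_L\to w$ and $w'_L\to w'$ along a sequence $L\to\infty$. Suppose also that a single function $f_L:\Theta\to(0,\infty)$ gives weights of efficiency at least $e>0$ on both $\theta^L(w_L)$ and $\theta^L(w'_L)$. Then $e\le\rho(w,w')$.*

*Proof.* Rescale $f_L$ so that the minimum of $C$ over pairs in $\mathcal X\times\mathcal Y$ is one. Its restriction to the levels then lies in $\mathcal F$. Every level is occupied, so $\Gamma(f_L)\le1$ on both instances.

The interval on which $Q=z$ has length $w_L(z)$. It contains between $Lw_L(z)-2$ and $Lw_L(z)$ of the integration cells. Including the two fixed arms, at least $Lw_L(z)$ arms have mean $z$. Hence

$$eL\langle w_L,f_L\rangle\le T^*(\theta^L(w_L)).$$

Fix $n\in\mathcal F$. Give weight $n_z$ to the fixed arms at $z$ and to the arms whose cells lie in $\{Q=z\}$. Fewer than $N$ arms remain on each side. Give them the weight of that side's boundary level. These weights are feasible by the monotonicity in Appendix A.1, so

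$$T^*(\theta^L(w_L))\le L\langle w_L,n\rangle+6N\max_zn_z.$$

Apply the same bounds to $w'_L$ with any $n'\in\mathcal F$, and add. This gives

$$e\,T(w_L+w'_L)\le\langle w,n\rangle+\langle w',n'\rangle+o(1).$$

For each $\epsilon>0$, eventually $w_L+w_L'\ge(1-\epsilon)(w+w')$ coordinatewise. Since $T$ is monotone and homogeneous, the left side has lower limit at least $e\,T(w+w')$. Take infima over $n$ and $n'$. □

Now take $0<e<e_m$. For each $L$, some rule $(\beta,f)$ has efficiency at least $e$ on all instances with $k=K-k=L+2N$. By Borsuk–Ulam, there is $p_L\in S$ with

$$\beta(\theta^L(w(p_L)))=\beta(\theta^L(w(-p_L))).$$

The rule uses the same function of the mean on these two instances. Pass to a subsequence along which $p_L$ converges, and apply Lemma A.2. □

### A.4 Proof of Theorem 4.2

We first treat Gaussian rewards. Steps 1–3 hold for any $M\ge1$, with $g$ and $h$ as in (4).

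*Step 1: the levels.* For $s=0,\dots,M$, put

$$\phi_s=(s+g)h,\qquad \bar u_s=\tan\phi_s,\qquad \bar v_s=\cot\phi_s,\qquad D_s^2=\bar u_s+\bar v_s=\frac2{\sin2\phi_s},$$

with $D_s>0$. The angles are symmetric about $\pi/4$. Set $X_0=D_0$, $Y_0=0$ and

$$X_s-X_{s-1}=\frac{\bar u_s-\bar u_{s-1}}{D_s+D_{s-1}},\qquad Y_s-Y_{s-1}=\frac{\bar v_{s-1}-\bar v_s}{D_s+D_{s-1}}.$$

Both sequences increase, and $X_s-Y_s=D_s$. Since $Y_s-Y_{s-1}\le\sqrt{\bar v_{s-1}}-\sqrt{\bar v_s}$, we have $Y_M<\sqrt{\bar v_0}<X_0$.

Write

$$c_{r,s}=(X_r-Y_s)^2,\quad \sigma_s=D_s^2+D_{s-1}^2,\quad \delta_s=(X_s-X_{s-1})(Y_s-Y_{s-1}),\quad \kappa_s=2\delta_s/\sigma_s.$$

Expanding the squares gives

$$c_{s,s}+c_{s-1,s-1}=\sigma_s,\qquad c_{s,s-1}+c_{s-1,s}=(1+\kappa_s)\sigma_s.\tag{6}$$

The subtraction formulas for tangent and cotangent give

$$\kappa_s=\frac{\sin^2h}{4}\cdot\frac{4D_sD_{s-1}}{(D_s+D_{s-1})^2}\cdot\frac{2D_sD_{s-1}}{D_s^2+D_{s-1}^2}.$$

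Let $\tau=D_s^2/D_{s-1}^2$. The product of the last two factors lies between $4\tau/(1+\tau)^2$ and $1$. Since $\sin(2\phi)/\phi$ decreases and the angles are symmetric, both $\tau$ and $1/\tau$ are at most $1+1/g$. Therefore

$$\kappa(M)\le\kappa_s\le\tfrac14\sin^2h.\tag{7}$$

*Step 2: a cube of feasible weights.* For $t\in[-1,1]^M$, define

$$u_s(t)=\bar u_s+\sum_{r=1}^s t_r\delta_r,\qquad v_s(t)=\bar v_s-\sum_{r=1}^s t_r\delta_r.$$

These numbers are positive. Indeed, $\bar u_s,\bar v_s\ge\tan\phi_0\ge gh$, while (7) gives

$$\sum_s\delta_s\le\frac{h^2}4\sum_{s=0}^MD_s^2=\frac{h^2}2\sum_{s=0}^M\cot\phi_s\le\frac{h(M+1)}{2g}\le\frac{gh}2.$$

Always $u_s+v_s=c_{s,s}$. Direct substitution also shows

$$t_s=1\ \Rightarrow\ u_s+v_{s-1}=c_{s,s-1},\qquad t_s=-1\ \Rightarrow\ u_{s-1}+v_s=c_{s-1,s}.\tag{8}$$

At each vertex of the cube, Lemma A.1 gives $u_r+v_s\le c_{r,s}$ for all $r,s$. The same holds throughout the cube, because $u$ and $v$ are affine in $t$. By (2), the weights $1/u_r(t)$ on $X_r$ and $1/v_s(t)$ on $Y_s$ are feasible.

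*Step 3: conflicting populations.* Let $\mu\in[0,1]^M$ be nonzero, with $\mu_s=0$ unless $|t_s|=1$. For each $s$ with $\mu_s>0$, let $(r,l)$ be the binding pair in (8). Add mass $\mu_su_r(t)^2/\sigma_s$ to $X_r$ and mass $\mu_sv_l(t)^2/\sigma_s$ to $Y_l$.

Choose $W$ larger than either side's total for all $t,\mu$. Put the missing mass on two extra levels $R$ and $-R$. Call the resulting population $w(t,\mu)$. For all large $R$, uniformly in $t$, the weights of Step 2 remain feasible when these two levels receive weight $2/R^2$.

Consider $w=w(t,\mu)$ and $w'=w(t',\mu)$ with the same $\mu$. Each $s$ with $\mu_s>0$ contributes four masses to $w+w'$. Each has the form $\mu_sy^2/\sigma_s$ at some level $z$, where $y$ is the corresponding value of $u$ or $v$. Let $A$ be the sum of $\mu_sy/\sigma_s$ over all these contributions. The weights of Step 2 show that

$$T(w)+T(w')\le A+8W/R^2.$$

For any $n\in\mathcal F$, Cauchy–Schwarz gives

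$$A^2\le\langle w+w',n\rangle\sum\frac{\mu_s}{\sigma_sn_z},$$

where the sum runs over the same contributions. We bound it separately for each $s$.

- If $t_s=t_s'$, feasibility and (8) bound the sum of the four reciprocals $1/n_z$ by the sum of the four values $y$.
- If $t_s\ne t'_s$, the four levels are $X_{s-1},X_s,Y_{s-1},Y_s$. The two diagonal constraints bound the sum of reciprocals by $\sigma_s$. By (6) and (8), the values $y$ sum to $(1+\kappa_s)\sigma_s$.

It follows that

$$\rho(w,w')\le\Big(1-\frac1A\sum_{s:\,t_s\ne t'_s}\mu_s\kappa_s\Big)\Big(1+\frac{8W}{AR^2}\Big).\tag{9}$$

*Step 4: the sphere.* Take $M=m+1$ and $S=\{p\in\mathbb R^M:\|p\|_\infty=1\}$. Let $t_s(p)$ be $2p_s$ clipped to $[-1,1]$, and let $\mu_s(p)=(2|p_s|-1)_+$. The population $w(p)=w(t(p),\mu(p))$ is continuous, because $\mu_s$ vanishes near $p_s=0$.

Antipodal points have the same $\mu$ and opposite $t$. Hence $A=\sum_s\mu_s(1+\kappa_s)\ge1$. By (7) and (9),

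$$\rho(w(p),w(-p))\le\frac{1+8W/R^2}{1+\kappa(m+1)}.$$

Apply Proposition 4.1 and let $R\to\infty$.

*Step 5: other families.* Fix $R$ and $\theta_0\in\Theta$, and replace each level $z$ by $\theta_0+\epsilon z$. By (5), uniformly for bounded $z,x$,

$$d(\theta_0+\epsilon z,\theta_0+\epsilon x)=(1+o(1))\frac{\epsilon^2(z-x)^2}{2V(\theta_0)}\qquad(\epsilon\to0).$$

Every $C$, and hence every $T(w)$, agrees with its Gaussian counterpart up to a common scale and a uniform factor $1+o(1)$. So $\rho$ changes by a factor $1+o(1)$. Apply Proposition 4.1, let $\epsilon\to0$, and then let $R\to\infty$.

Finally, $\kappa(m+1)=\pi^2/(16m^2)+O(m^{-5/2})$. Together with Theorem 3.1(b), this proves the Gaussian expansion. □

### A.5 Proof of Theorem 4.3

Let $q=m+2$ and let $R$ be large. Put $a_r=R^{1-2r}$ and $b_r=R^{2r-1}$ for $1\le r\le q$, and put $a_0=b_0=qR^{2q+1}$.

*Step 1: the family.* Consider the polygonal curve through the points $(R^{-2r},R^{2r})$, $r=0,\dots,q$. Parametrize its points $(y_1,y_2)$ by $\eta=y_2-y_1$. Then $y_2$ is a convex piecewise linear function of $\eta$, with slopes $1/(1+R^{2-4r})\in(0,1)$.

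Let $\mathcal L$ consist of the $q$ lines extending these pieces, together with the lines

$$(1+\varepsilon\sqrt{a_r})\eta-a_r\quad\text{and}\quad-\varepsilon\sqrt{b_r}\,\eta-b_r,\qquad r=0,\dots,q.$$

Let $A_0$ be their upper envelope. For small $\varepsilon>0$, we have $A_0=y_2$ along the polygon. Moreover, the two displayed lines are the unique maximizers at $\eta=2\sqrt{a_r}/\varepsilon$ and $\eta=-2\sqrt{b_r}/\varepsilon$, respectively. Among lines of the same kind, this follows from $2\sqrt{aa'}-a'=a-(\sqrt a-\sqrt{a'})^2$. Against the other lines, it follows by comparing slopes as $\varepsilon\to0$.

For each line $y\eta-c$ in $\mathcal L$, put base mass $e^{-\lambda c}$ at the point $y$. Let $A$ be the log-partition function of the resulting finitely supported family, and let $\theta(\eta)$ be its mean at natural parameter $\lambda\eta$.

As $\lambda\to\infty$, we have $A(\lambda\eta)/\lambda\to A_0(\eta)$. If the line $y\eta-c$ is the unique maximizer at $\eta^*$, then $\theta(\eta^*)\to y$, and

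$$\frac{d(\theta(\eta^*),\theta(\eta))}{\lambda}=\frac{A(\lambda\eta)-A(\lambda\eta^*)}{\lambda}-\theta(\eta^*)(\eta-\eta^*)\longrightarrow A_0(\eta)-(y\eta-c).$$

Take the levels $X_r=\theta(2\sqrt{a_r}/\varepsilon)$ and $Y_r=\theta(-2\sqrt{b_r}/\varepsilon)$. A point $(y_1,y_2)$ of the polygon corresponds to a mean $x$ in the gap. As $\lambda\to\infty$ and then $\varepsilon\to0$,

$$d(X_r,x)/\lambda\to a_r+y_1,\qquad d(Y_r,x)/\lambda\to b_r+y_2.\tag{10}$$

*Step 2: feasible weights.* Write $F_r=\lambda a_rn_{X_r}$ and $G_r=\lambda b_rn_{Y_r}$. We use (10) at finitely many points, so we can fix $\varepsilon$ and $\lambda$ for which both of the following statements hold.

(i) Every $n\in\mathcal F$ satisfies $F_s+G_r\ge(1+2/R)^{-1}$ for $1\le s<r\le q$. To see this, evaluate the constraint at vertex $s$. There $y_1=a_s/R$ and $y_2\le b_r/R$.

(ii) For each $1\le s\le q$, some $n\in\mathcal F$ has all $F_r,G_r\le1$, has $F_r\le2/R$ for $r\ge s$, and has $G_r\le2/R$ for $1\le r\le s$. To see this, let $x$ correspond to the midpoint of the edge from vertex $s-1$ to vertex $s$. There $y_1>Ra_s/2$ and $y_2>Rb_s/2$. Take $n_z=1/d(z,x)$. These weights are feasible, since the top term in $C$ is at least one to the left of $x$ and the bottom term is at least one to its right.

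*Step 3: the sphere.* Let $S=\{p\in\mathbb R^q:\sum_rp_r=0,\ \|p\|_2=1\}$. Define the continuous map $\mu(p)=p_+/\|p_+\|_\infty$.

The population $w(p)$ has mass $\lambda a_r\mu_r$ at $X_r$ and $\lambda b_r\mu_r$ at $Y_r$, for $r\ge1$. Use $X_0$ and $Y_0$ to bring each side's total to $W=\lambda qR^{2q}$. Applying (ii) at an index with $\mu_s=1$ gives

$$T(w(p))\le\|\mu(p)\|_1-1+(4q+2)/R.$$

Put $\nu=\mu(p)+\mu(-p)$. The two summands have disjoint supports, so $\nu\in[0,1]^q$ and $2\le\|\nu\|_1\le m+2$.

For any nonempty $E\subseteq\{1,\dots,q\}$, apply (i) to consecutive elements of $E$. This yields $\sum_{r\in E}(F_r+G_r)\ge(|E|-1)/(1+2/R)$. Integrating over the sets $E=\{r:\nu_r>y\}$ for $0<y<1$ gives

$$T(w(p)+w(-p))\ge\frac{\|\nu\|_1-1}{1+2/R}.$$

Therefore, uniformly in $p$,

$$\rho(w(p),w(-p))\le\frac{\|\nu\|_1-2}{\|\nu\|_1-1}+O(q/R)\le\frac m{m+1}+O(q/R).$$

Proposition 4.1 gives the first claim for large $R$. Theorem 3.1(a) then gives the second. □

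### A.6 Proof of Theorem 4.4

Negating all means exchanges $k$ and $K-k$, so assume $\ell=k$.

*Sufficiency.* Let $\beta$ list the top means in increasing order, together with their optimal weights. Equal means have equal weights by uniqueness, so $\beta$ is continuous. A top arm reads its weight from this list. A bottom arm takes the least feasible weight, which is

$$n_j^*=1\Big/\min_{i\in\mathcal I}\{(\theta_i-\theta_j)^2-1/n_i^*\}.$$

*Necessity.* Take top means $X_1,\dots,X_k$ near $1$ and bottom means $Y_0,\dots,Y_{4k}$ near $0$. Place any remaining arms at $-R$. Form a tree by joining $X_i$ to $Y_{4i-4},\dots,Y_{4i}$, and joining $X_1$ to the remaining arms.

Require $u_i+v_j=(\theta_i-\theta_j)^2$ on the tree. This determines $(u,v)$ up to a shift $(u+c,v-c)$. Fix the shift by

$$\sum_iu_i^{-2}=\sum_jv_j^{-2}.\tag{11}$$

On the interval of shifts that keep all entries positive, the difference of the two sides strictly decreases from $+\infty$ to $-\infty$. The solution is therefore unique and continuous in the means.

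By (11), there are unique edge weights $\pi_{i,j}$ on the tree whose sums at the vertices are $u_i^{-2}$ and $v_j^{-2}$. They too are continuous in the means.

We check that they are positive near the point where all $X_i=1$ and all $Y_l=0$. Edges to leaves always have positive weight. At this point, as $R\to\infty$, the fractions of the mass of $Y_{4i}$ sent to $X_i$ and $X_{i+1}$ tend to $i/k$ and $1-i/k$, for $1\le i<k$. Hence, for a large fixed $R$, all edge weights are positive in a neighborhood of the point.

For increasing sequences $X$ and $Y$ in this neighborhood, Lemma A.1 shows that the weights $1/u_i$ and $1/v_j$ are feasible. They are also optimal. Indeed, for any feasible reciprocals $(\tilde u,\tilde v)$, convexity gives

$$\sum_i\Big(\frac1{\tilde u_i}-\frac1{u_i}\Big)+\sum_j\Big(\frac1{\tilde v_j}-\frac1{v_j}\Big)\ge\sum_{(i,j)}\pi_{i,j}(u_i+v_j-\tilde u_i-\tilde v_j)\ge0.$$

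Fix strictly increasing sequences in the neighborhood. Vary only $X_1,\dots,X_k$ and $Y_4,Y_8,\dots,Y_{4k}$, over a small open set $U\subset\mathbb R^{2k}$. We claim that the map $\beta$ of an optimal rule is injective on $U$.

Suppose two points of $U$ have the same $\beta$. Their values of $v$ on the fixed bottom arms are then proportional. On the three fixed means $Y_{4i-3},Y_{4i-2},Y_{4i-1}$, the values of $v$ lie on the monic quadratic $y\mapsto(X_i-y)^2-u_i$. Thus the proportionality factor is one, and the two points have the same $X_i$ and $u_i$ for every $i$.

For $i<k$, the mean $Y_{4i}$ is the unique intersection of the $i$-th and $(i+1)$-th quadratics, so it also agrees. Equation (11) now determines $v$ at the last arm, and hence determines $Y_{4k}$. This proves injectivity.

If $m<2k$, then $U$ contains an $m$-dimensional sphere, and injectivity contradicts Borsuk–Ulam. □

### A.7 Proof of Theorem 4.5

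*Lower bound on the loss.* Use Steps 1–3 of Appendix A.4 with $M=8b$, $\mu\equiv1$ and $t\in\{-1,1\}^M$. Fix $0<e<\bar e_b$; if $\bar e_b=0$, there is nothing to prove. For each $L$, take a menu of efficiency at least $e$ for the instances $\theta^L(w(t,\mu))$. These instances have the same size and the same boundary means.

One entry serves at least $2^{M-b}$ sign patterns. By Hoeffding's inequality, a Hamming ball of radius $M/4$ contains at most $2^M\exp(-M/8)<2^{M-b}$ patterns. The entry therefore serves two patterns $t,t'$ that differ in more than $M/4$ coordinates. Along a subsequence of $L$, this pair is constant.

For this pair, (6) and (7) give $1\le A\le5M/2$. Lemma A.2 and (9) imply

$$e\le\big(1-\kappa(8b)/10\big)\big(1+8W/R^2\big).$$

Let $R\to\infty$. By (4), $M^2\kappa(M)$ is bounded below by a positive constant, which proves the lower bound.

*Upper bound on the loss.* Use the boundary means to rescale the gap to $(0,1)$, and take $F,G$ from Appendix A.2. Define

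$$\alpha(x)=\begin{cases}\min(F(x),1),&x\le1/2,\\1-\min(G(x),1),&x>1/2.\end{cases}$$

Since $F+G\ge1$, we have $\alpha\le F$ and $1-\alpha\le G$.

The function $\min(\sqrt F,1)$ is concave and nonincreasing on $[0,1]$, with values in $[0,1]$. It is therefore $2$-Lipschitz on $[0,1/2]$. Likewise, $\min(\sqrt G,1)$ is concave and $2$-Lipschitz on $[1/2,1]$.

Bronshtein's theorem [2] states that concave functions on a fixed interval, with fixed bounds on their values and Lipschitz constants, have a uniform $\epsilon$-net of size $\exp(O(\epsilon^{-1/2}))$. Hence a fixed list of $\exp(O(\epsilon^{-1/2}))$ functions contains, for every instance, some $\tilde\alpha$ with $\|\tilde\alpha-\alpha\|_\infty\le\epsilon$. Take $\epsilon<1/2$.

The menu entry for $\tilde\alpha$ assigns

$$n_i=\sup_{0<x<1}\frac{(\tilde\alpha(x)-\epsilon)_+}{(\theta_i-x)^2},\qquad n_j=\sup_{0<x<1}\frac{(1-\tilde\alpha(x)-\epsilon)_+}{(\theta_j-x)^2}.$$

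For the entry that approximates $\alpha$, we have $n\le n^*$ and

$$n_i(\theta_i-x)^2+n_j(\theta_j-x)^2\ge1-2\epsilon\tag{12}$$

on $(0,1)$, and by continuity on $[0,1]$.

Taking $x=\theta_i=1$ shows that $n_j(\theta_j-1)^2\ge1-2\epsilon$ for every $j$. Thus $n_j>0$, and (12) extends to $x\ge1$. Symmetrically, $n_i>0$ and (12) extends to $x\le0$. Zero or infinite values of a menu entry occur only on instances it does not approximate, and may be replaced by one.

The approximating entry has efficiency at least $1-2\epsilon$. Choose $\epsilon=C'/b^2$, with $C'$ large enough that the list has at most $2^b$ entries. If $C'/b^2\ge1/2$, the claimed bound is trivial with $C=2C'$. □
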